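\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\h}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bar\beta}
\newcommand{\TT}{\widetilde T}
\newcommand{\les}{\lesssim}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Roughness Threshold for the Random Walk Metropolis Algorithm on Multimodal Targets in Hilbert Space}
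\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion limits indicate that the Random Walk Metropolis (RWM) algorithm, started out of stationarity, needs $O(N)$ steps to sample the $N$-dimensional approximation of a measure having a density with respect to a Gaussian on a Hilbert space. They do not say whether the chain finds the dominant mode of a concentrated, multimodal target. We show that this is decided by the roughness of the initial datum. We take densities proportional to $e^{-nF}$, where $F$ is a smoothing perturbation of $\frac12\|x\|^2$ with nondegenerate critical points, a unique global minimiser and at least one other local minimiser. The proposal variance is the usual $2\ell^2/N$, with $\ell$ fixed, and $n\to\infty$ with $n^{1+1/p}\le N\le n^p$. For a bounded initial datum let $S_0\le n^p$ be its squared Cameron--Martin norm divided by $N$, and let $d_*$ be the critical depth of $F$ from the theory of simulated annealing. We prove that there is a sharp transition at
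\[
\sqrt{S_0}=\frac{2d_*}{\ell\sqrt\pi}\,\frac{n}{\log n}.
\]
Above this value the chain converges in total variation in polynomial time, with a cutoff at $N\sqrt{\pi S_0}/\ell$ steps, in whichever well it is started. Below it there is a ball of initial data from which at least $\exp(c\min\{n,\sqrt N\})$ steps are needed. In particular, for suitable fixed initial data, refining the discretisation lowers the cost from superpolynomial to polynomial.

\medskip\noindent
\emph{MSC:} Primary 60J22; secondary 60F10, 65C05.\\
\emph{Keywords:} Markov Chain Monte Carlo, Random Walk Metropolis algorithm, transient phase, metastability, cutoff.
\end{abstract}

\section{Introduction}

\subsection{Setting and Main Result}

A Metropolis--Hastings chain must find the region that carries the target measure before it can explore it. This paper is about the cost of the first task for the Random Walk Metropolis (RWM) algorithm, when the target is high dimensional, not of product form, and has several modes.

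Let $(\h,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be an infinite dimensional separable Hilbert space. Let $\C$ be a trace class covariance operator, with $\C e_j=\lambda_j^2e_j$ for an orthonormal basis $\{e_j\}$. We write $P_N$ for the projection on $X^N:=\mathrm{span}\{e_1,\dots,e_N\}$, and $\C_N:=P_N\C P_N$. The targets are the measures on $X^N$ given by
\begin{equation}\label{target}
\frac{d\pi^N}{d\pi_0^N}(x)\propto e^{-\Psi(x)},\qquad \pi_0^N=\mathrm N(0,\C_N).
\end{equation}
From the state $x$, RWM proposes
\begin{equation}\label{proposal}
x+\sqrt{2\ell^2/N}\;\C_N^{1/2}\xi ,
\end{equation}
where $\xi$ is a standard Gaussian vector of $X^N$ and $\ell>0$ is fixed.

Kuntz, Ottobre and Stuart \cite{KOS} found the diffusion limit of this chain out of stationarity, for fixed $\Psi$ and $N\to\infty$. Their limit depends on the initial datum also through the number
\begin{equation}\label{S0}
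S_0:=\frac1N\sum_{j=1}^N\frac{\langle x_0,e_j\rangle^2}{\lambda_j^2},
\end{equation}
which they assume to have a finite limit. We call $S_0$ the \emph{roughness} of $x_0$. It is close to $0$ for smooth data and close to $1$ for a draw from $\pi_0^N$. The limit suggests a cost of $O(N)$ steps, with a constant that depends on $\Psi$.

That constant matters when the data are informative. We therefore take
\[
\Psi=nF,\qquad F(x)=\tfrac12\|x\|^2+G(x),
\]
where $n\to\infty$ plays the role of a sample size or of an inverse noise variance. The functional $G$ may be nonconvex and may involve all the coordinates, but it must be regular on a space large enough to support white noise. The target concentrates at the global minimiser $y_*$ of $F$, and every other local minimiser is a trap. The \emph{critical depth} $d_*$ is the largest amount by which $F$ has to rise on the way from a local minimiser to $y_*$. Set
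\begin{equation}\label{sn}
s_n(d):=\Big(\frac{2d}{\ell\sqrt\pi}\,\frac n{\log n}\Big)^2,\qquad k_*:=\frac{N\sqrt{\pi S_0}}{\ell}.
\end{equation}
The following statement summarises Theorems \ref{thm:fast} and \ref{thm:slow}.

\medskip\noindent
\textbf{Main Result.} \emph{Let $G$ be as in Assumptions \ref{ass}. Suppose that $F$ has nondegenerate critical points, a unique global minimiser and at least one other local minimiser. Let $n\to\infty$, with $n^{1+1/p}\le N\le n^p$ and $S_0\le n^p$ for some fixed $p$, and with $\|x_0\|$ bounded.}
\begin{itemize}
\item[(i)] \emph{If $S_0\ge s_n(d)$ for some fixed $d>d_*$, then the total variation distance between the law of the chain and $\pi^N$ falls from $1-o(1)$ to $o(1)$ at step $(1+o(1))k_*$.}
\item[(ii)] \emph{For each $0<d<d_*$ there are a ball of $\h$ and $c>0$ with the following property. If $x_0$ lies in the ball and $S_0\le s_n(d)$, then the distance is still $1-o(1)$ after $\exp(c\min\{n,\sqrt N\})$ steps.}
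\end{itemize}

\begin{remark}
Some comments on this result are in order.
\begin{itemize}
\item The chain is the same in (i) and (ii). It is reversible and time homogeneous, and its spectral gap is exponentially small in $n$ (Remark \ref{rem:gap}). Any fixed $\ell$ is allowed, including the one that gives the classical acceptance rate $0.234$.
\item The initial data considered in \cite{KOS}, among them draws from the Gaussian reference measure, are below the threshold. For such data in the ball of (ii), and $N\ge n^2$, the cost is at least $Ne^{c'n}$ for some $c'>0$.
\item Part (i) can be used without knowing where the modes are. If $\lambda_j\asymp j^{-\kappa}$ and $N^{\kappa-1/2}/n\to\infty$, then $x_0=n\sqrt N\lambda_Ne_N$ has $S_0=n^2$ and $\|x_0\|\to0$. From this point the chain mixes in $(1+o(1))\sqrt\pi\,Nn/\ell$ steps for every admissible $F$. The same holds if this vector is added to a bounded datum of bounded roughness. Thus fast and slow initial data can be arbitrarily close in $\h$.
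\item The mechanism is the accept--reject step, which couples all the coordinates. A rough datum stores energy in the high frequencies, and these act on the low frequencies as a heat bath that cools slowly. Section \ref{sec:heur} derives the threshold formally from this picture.
\end{itemize}
\end{remark}

\subsection{Relation to the Literature}

Diffusion limits for RWM in stationarity were obtained in \cite{RGG} for product targets and in \cite{MPS} for the targets \eqref{target}. The transient phase is treated in \cite{CRR} for Gaussian targets, in \cite{JLM1,JLM2} for general products and in \cite{KOS} for \eqref{target}. The last paper is the closest to ours. In its limit the drift and the noise are multiplied by different functions of the roughness, and our starting point is to read their ratio as a temperature. We cannot apply its theorem, because here the roughness, the size of $\Psi$ and the time horizon all diverge. We work directly with the discrete chain instead.

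Non-asymptotic bounds for RWM are proved in \cite{ALPW} and extended in \cite{LiuTong,Power}. They rest on isoperimetric inequalities for the target, whose constants are exponentially bad in $n$ in our setting. We use \cite{ALPW} only after the chain has found the right well. For nonlinear inverse problems, polynomial bounds are known for Langevin algorithms started near the dominant mode \cite{NicklWang,Wang}, while local chains can need exponential time from a cold start \cite{BMNW}. Multimodal targets can also be sampled by changing the algorithm, as in tempering (see for instance \cite{Son}), or by starting from a mixture of the known ground states \cite{GS}. We are not aware of an earlier sharp threshold of the above kind, or of a polynomial total variation bound for the unmodified algorithm started in a spurious well of such a target.

Several of the ideas we use come from elsewhere. The critical depth is that of Hajek \cite{Hajek}; see \cite{HKS} for diffusions and \cite{Catoni} for finite cooling schedules. Action functionals and the reduction to jumps between wells are due to Freidlin and Wentzell \cite{FW}. That noise in the comparison of two energies can act as a temperature was observed in \cite{BFB}. Metropolis dynamics of many oscillators far from equilibrium was studied in \cite{BPR}, and fluid limits for RWM started in the tails in \cite{FMMP}. In physics, faster relaxation from a hotter state is called the Mpemba effect, and its possible relevance to Monte Carlo methods is pointed out in \cite{KRHV}.

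The classical annealing theorems do not cover our problem, for three reasons. The temperature is a function of the state. The low frequencies are neither Markov nor reversible on their own. Finally $\C$ is compact, so that many coordinates are out of equilibrium throughout the cooling. We deal with the last point by a truncated energy, and with the first two by an argument that uses only one-sided bounds on transition probabilities.

\subsection{Outline of Paper}

Section \ref{sec:alg} describes the algorithm and Section \ref{sec:prel} contains notation and assumptions. Section \ref{sec:land} collects deterministic facts about $F$. The theorems are stated, and explained heuristically, in Section \ref{sec:main}. In Section \ref{sec:proof} they are deduced from four lemmas, which are proved in Sections \ref{sec:temp} and \ref{sec:low} and in Appendix B. Appendix A constructs the transition paths.

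\section{The Algorithm}\label{sec:alg}

Set
\[
A:=\C^{1/2},\qquad \sigma^2:=\frac{2\ell^2}N,\qquad h:=\frac{\sigma^2}4 .
\]
We count each step as $h$ units of \emph{time}. A state $x\in X^N$ will also be described by $z=A^{-1}x$. In this variable the target has Lebesgue density proportional to $e^{-V}$, where
\[
V(z):=\tfrac12\|z\|^2+nF(Az).
\]
The proposal \eqref{proposal} becomes $z+\sigma\xi$, and it is accepted with probability $1\wedge e^{-Z}$, where
\[
Z:=V(z+\sigma\xi)-V(z).
\]
The resulting chain is $\{x_k\}_{k\ge0}$, and
\[
\mathsf D(k):=\|\mathrm{Law}(x_k)-\pi^N\|_{TV}\in[0,1].
\]
The function $\mathsf D$ is nonincreasing.

We normalise $F$ so that $\min F=0$, and attach two temperatures to a state:
\[
T:=\frac{\ell\sqrt\pi}2\Big(1+\frac{2V}N\Big)^{1/2},\qquad
\TT:=\frac{\ell\sqrt\pi}2\,\frac{\|\nabla V\|}{\sqrt N}.
\]
The second one determines the drift. The evolution of the first is easier to control, and the two are close when it matters. We write $T_k:=T(x_k)$.

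\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We put $x^j:=\langle x,e_j\rangle$ and $|x|_\infty:=\sup_j|x^j|$. For $r\in\R$, the space $\h^r$ has norm $\|x\|_r^2=\sum_jj^{2r}|x^j|^2$. Gradients of $F$ and $G$ are taken with respect to the inner product of $\h$, and the gradient of $V$ with respect to $z\in X^N$. We set
\[
\tau:=n/\log n,\qquad n_*:=n\wedge\sqrt N .
\]
For a function $f$ of the state, $\Delta f$ is its increment in one step from a given state, and $\EE\Delta f$ is the mean of that increment.

All limits are taken as $n\to\infty$, and \emph{with high probability} means with probability $1-o(1)$. The constants $c$ and $C$, and those implicit in $\les$, $\asymp$ and $O(\cdot)$, do not depend on $n$, $N$ or the state. Terms $o(1)$ are uniform over the states under consideration. Constants written $C_F$ depend only on $F$. All of them may change from line to line.

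\subsection{Assumptions}

\begin{assumptions}\label{ass}
The following hold throughout the paper.
\begin{enumerate}
\item \textbf{Covariance.} $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j^2<\infty$.
\item \textbf{Form of $F$.} $F(x)=\frac12\|x\|^2+G(x)$. For some $r>1/2$ the functional $G$ is twice continuously differentiable on $\h^{-r}$, with bounded first and second derivatives.
\item \textbf{Critical points.} The Hessian of $F:\h\to\R$ is invertible at every critical point. There is exactly one global minimiser $y_*$, with $F(y_*)=0$, and there is at least one other local minimiser.
\item \textbf{Regime.} For fixed $\ell>0$, $p\ge2$ and $R_0$, the dimension and the deterministic initial datum $x_0\in X^N$, which may both depend on $n$, satisfy
\[
n^{1+1/p}\le N\le n^p,\qquad \|x_0\|\le R_0,\qquad S_0\le n^p .
\]
\end{enumerate}
\end{assumptions}

\begin{example}
Let $y\in\h^r$ and $y'\in\R^q$, and let $\mathcal G:\h^{-r}\to\R^q$ be a bounded $C^2$ map with bounded derivatives. Then $F(x)=\frac12\|x-y\|^2+\frac12|\mathcal G(x)-y'|^2$ satisfies the second assumption. It is the misfit of a direct observation of $x$ together with nonlinear observations of smoothed versions of $x$.

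For a simple case in which the third assumption also holds, take $G(x)=f(\langle x,v\rangle)$ with $v\in\h^r$ and $\|v\|=1$. Here $f$ is $C^2$ with $f'$ and $f''$ bounded, and $t^2/2+f(t)$ is an asymmetric double well with nondegenerate critical points and minimum value $0$.
\end{example}

\begin{remark}
The number of directions in which $nF$ dominates the Gaussian reference measure, namely $\#\{j:n\lambda_j^2\ge1\}$, tends to infinity. The condition $N\gg n$ says that the proposal is shorter than the width of the target in these directions. The condition $r>1/2$ is the one under which white noise belongs to $\h^{-r}$. It excludes nonlinearities that act pointwise on $x$, such as those of conditioned diffusions, and we make no claim about them.
\end{remark}

\begin{lemma}\label{lem:TT}
At every state,
\begin{equation}\label{TT}
T-C\le\TT\le T+C\,\frac{n(1+|x|_\infty)}{\sqrt N},\qquad \TT\les\sqrt n\,T .
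\end{equation}
\end{lemma}

\begin{proof}
Let $Q^2:=\|z\|^2+n\|x\|^2$. We have $\nabla V=(I+n\C)z+nAP_N\nabla G(x)$, so
\[
\|\nabla V\|\ge\|(I+n\C)^{-1/2}\nabla V\|\ge Q-C\sqrt n .
\]
Since $G$ is Lipschitz, $2V\le Q^2+Cn(1+\|x\|)\le(Q+C\sqrt n)^2$. This gives the first inequality. For the second, use
\[
\|\nabla V\|\le\|z\|+n\|A\nabla F(x)\|\le\sqrt{2V}+Cn(1+|x|_\infty).
\]
The third follows from the second and from $|x|_\infty\le\|x\|\les1+\sqrt{F(x)}\le1+\sqrt{V/n}$.
\end{proof}

\section{The Energy Landscape}\label{sec:land}

\begin{lemma}\label{lem:compact}
$F$ has finitely many critical points. Let $\delta>0$. Then $\|\nabla F\|$ is bounded away from zero at distance at least $\delta$ from the critical points, and $F$ is bounded away from zero at distance at least $\delta$ from $y_*$. Moreover $\pi^N(\|x-y_*\|\ge\delta)\to0$.
\end{lemma}

\begin{proof}
We have $\nabla F(x)=x+\nabla G(x)$, and the range of $\nabla G$ is bounded in $\h^r$, hence relatively compact in $\h$. So every sequence along which $\nabla F\to0$ has a subsequence converging to a critical point. As critical points are isolated, the first two claims follow.

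A minimising sequence is bounded and $G$ is sequentially weakly continuous on $\h$. Hence the sequence converges weakly to $y_*$ and its norms converge to $\|y_*\|$, so it converges strongly. Thus $F\ge c>0$ on $\{\|x-y_*\|\ge\delta\}$. The $\pi^N$-measure of this set is at most $e^{-cn/2}/\pi_0^N(F<c/2)$. The denominator is bounded away from zero for large $N$, because $\mathrm N(0,\C)$ has full support.
\end{proof}

Let $y_1,\dots,y_M$ be the critical points and $F_i:=F(y_i)$. Let $\M$ be the set of indices of the local minimisers, and $*\in\M$ the index of $y_*$. For $i,j\in\M$, the \emph{communication height} $H_{ij}$ is the infimum, over continuous curves in $\h$ from $y_i$ to $y_j$, of the maximum of $F$ along the curve. Clearly $H_{il}\le H_{ij}\vee H_{jl}$. We define
\[
d_*:=\max_{i\in\M}\,(H_{i*}-F_i)>0,\qquad H_J:=\min_{i\in J,\;j\in\M\setminus J}H_{ij}\quad(\emptyset\ne J\subsetneq\M).
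\]
For $\gamma>0$ and $i\in\M$, the \emph{well} $\W_i$ is the connected component of $\{F<F_i+\gamma\}$ that contains $y_i$. Since $F$ is strongly convex near $y_i$, the diameter of $\W_i$ tends to zero with $\gamma$.

An \emph{admissible path} from $y_i$ is a $C^1$ map $\varphi:[0,t_\varphi]\to y_i+X^{m'}$, for some finite $m'$, with $\varphi(0)=y_i$. Its action is
\[
\cI(\varphi):=\frac14\int_0^{t_\varphi}\big\|A^{-1}\dot\varphi+A\nabla F(\varphi)\big\|^2dt .
\]
Although $A^{-1}$ is unbounded, crossing a barrier costs no more than its height.

\begin{lemma}\label{lem:paths}
Let $\eps>0$.
\begin{itemize}
\item[(a)] For each $i\notin\M$ there is an admissible path from $y_i$ with $\cI(\varphi)\le\eps$ and $F(\varphi(t_\varphi))<F_i$.
\item[(b)] For each $\emptyset\ne J\subsetneq\M$ there are $i\in J$, $j\in\M\setminus J$ and an admissible path from $y_i$ such that $\|\varphi(t_\varphi)-y_j\|\le\eps$ and $\cI(\varphi)\le H_J-F_i+\eps$.
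\end{itemize}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\section{Statement of Main Theorems and Heuristics of Proofs}\label{sec:main}

\subsection{Statement of Main Results}

Recall the definitions of $s_n(d)$ and $k_*$ in \eqref{sn}.

\begin{theorem}\label{thm:fast}
Let Assumptions \ref{ass} hold, and suppose that $S_0\ge s_n(d)$ for some fixed $d>d_*$. Then, for every $\eta\in(0,1)$,
\[
\mathsf D\big(\lfloor(1-\eta)k_*\rfloor\big)\to1\qquad\text{and}\qquad\mathsf D\big(\lceil(1+\eta)k_*\rceil\big)\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Let Assumptions \ref{ass} hold. Let $0<d<d_*$, and let $b\in\M$ satisfy $H_{b*}-F_b=d_*$. There are $\rho,c>0$ such that, if $\|x_0-y_b\|\le\rho$ and $S_0\le s_n(d)$, then
\[
\mathsf D\big(\lfloor e^{c(n\wedge\sqrt N)}\rfloor\big)\to1 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let the first three of Assumptions \ref{ass} hold, with $\lambda_j\asymp j^{-\kappa}$. Fix $\ell>0$, $a\in(1/2,\kappa)$ and $\mu>1$, and fix $x\in\h$ with $|x^j|\asymp j^{-a}$ for large $j$. Take $N=\lceil n^\mu\rceil$ and $x_0=P_Nx$.
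\begin{itemize}
\item[(a)] If $\mu(\kappa-a)\ge1$, the chain has a cutoff at a number of steps of order $N^{1+\kappa-a}$.
\item[(b)] If $\mu(\kappa-a)<1$ and $x$ is close enough to the point $y_b$ of Theorem \ref{thm:slow}, the conclusion of that theorem holds.
\end{itemize}
\end{corollary}

\begin{proof}
Here $S_0\asymp N^{2(\kappa-a)}$. So $S_0/s_n(d_*)$ tends to infinity in case (a) and to zero in case (b).
\end{proof}

For each $a$ such data $x$ are dense in $\h$. If $\kappa-a<1$, both cases occur for the same $x$, and it is the finer discretisation that mixes in polynomial time.

\begin{remark}\label{rem:gap}
Theorem \ref{thm:fast} cannot be obtained from a spectral gap. Take $\gamma$ small and $i\in\M\setminus\{*\}$. As in Lemma \ref{lem:compact}, only a fraction $O(e^{-n\gamma/4})$ of the $\pi^N$-mass of $\W_i$ lies in $\{F\ge F_i+\gamma/2\}$. To leave $\W_i$ in one step from elsewhere requires a jump of a fixed length, which has probability $O(e^{-cN})$. Hence the conductance, and so the gap, is $O(e^{-cn})$.
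\end{remark}

\subsection{Formal Derivation of the Threshold}\label{sec:heur}

Nothing in this subsection is used in the proofs. In the time variable $k/N$, the limit found in \cite{KOS} is
\[
dx=-D_\ell(S)\,\big(x+\C\nabla\Psi(x)\big)\,dt+\sqrt{\Gamma_\ell(S)}\,dW,\qquad \dot S=\Gamma_\ell(S)-2SD_\ell(S),
\]
where $W$ is a Brownian motion with covariance $\C$ and the functions $D_\ell,\Gamma_\ell$ are explicit. For frozen $S$ this is a Langevin equation for the target at temperature $\Gamma_\ell(S)/2D_\ell(S)$.

As $S\to\infty$ one has $\Gamma_\ell(S)\to\ell^2$ and $D_\ell(S)\sim\ell/\sqrt{\pi S}$, so the temperature is close to $\ell\sqrt{\pi S}/2$. In our time variable $t=hk$ it decreases at unit speed, and
\[
dx\approx-\frac{x+n\C\nabla F(x)}{T_0-t}\,dt+\sqrt2\,dW .
\]
The cooling therefore ends after about $T_0/h\approx k_*$ steps. At temperature $T$, crossing a barrier of height $d$ takes a time of about $e^{nd/T}$, while the temperature stays near $T$ for a time of order $T$. The two times balance at $T\approx dn/\log n$. Taking $d=d_*$ gives the threshold $S_0\approx s_n(d_*)$.

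\section{Proof of Theorems \ref{thm:fast} and \ref{thm:slow}}\label{sec:proof}

We state four lemmas and then deduce the theorems. The first describes the cooling, and it is proved in Section \ref{sec:temp}.

\begin{lemma}[Cooling]\label{lem:cool}
There are constants $C_1,R_1\ge1$ and an event $\cE$ of probability $1-o(1)$ on which the following hold for all $0\le k\le k'\le n^{2p}$.
\begin{itemize}
\item[(a)] If $L\ge2C_1$ and $T_i\ge L$ for $k\le i<k'$, then
\[
T_{k'}-T_k\le-\big(1-C_1/L-o(1)\big)\,h(k'-k)+o(1).
\]
In all cases $T_{k'}\le(T_k\vee2C_1)+1$.
\item[(b)] If $T_i\ge n/\log^2n$ for $k\le i<k'$, then $T_{k'}-T_k=-(1+o(1))\,h(k'-k)+o(1)$.
\item[(c)] $|x_k|_\infty\le R_1\sqrt{1\vee(T_k/\tau)}$.
\item[(d)] The proposal made from $x_k$ is within distance $1/\log n$ of $x_k$.
\end{itemize}
\end{lemma}

The second lemma concerns the end of the run. It is proved in Appendix B.

\begin{lemma}[Local mixing]\label{lem:local}
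There are $r_1>0$ and a functional $\widehat F$, equal to $F$ on $\{\|x-y_*\|_{-r}\le r_1\}$, with the following properties. The target $\widehat\pi^N$ built from $\widehat F$ satisfies $\|\widehat\pi^N-\pi^N\|_{TV}\to0$. Moreover, fix $L$ and start RWM for $\widehat\pi^N$ at a state with $\|x-y_*\|_{-r}\le r_1$ and $T(x)\le L$. Then after $N\log^2N$ or more steps its law is within $o(1)$ of $\widehat\pi^N$.
\end{lemma}

Let $d$ be as in the theorem being proved. We fix constants in the following order.
\begin{enumerate}
\item $R:=R_1\sqrt{1\vee2d}+1$.
\item $\gamma\in(0,1)$ is so small that distinct critical values differ by more than $2\gamma$, and that the wells have diameter at most $r_1/2$ and are at positive distance from each other.
\item $\vartheta:=\min\{\gamma/(100p),\,d/2\}$.
\item $\eps>0$ is small in terms of $F$ and of the above. For this $\eps$ we fix the finitely many paths of Lemma \ref{lem:paths}.
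\item $\delta\in(0,\eps)$ is small in terms of these paths.
\item The integer $m$ is large in terms of all of the above. In particular $\|y_i-P_my_i\|\le\delta/2$ for every $i$, and $m\ge m'$ for each of the paths.
\end{enumerate}
None of these depends on $n$. Define the neighbourhoods $\cN_i$ and the \emph{truncated energy} $U$ by
\[
\cN_i:=\{x:\|P_mx-y_i\|\le\delta\}\quad(1\le i\le M),\qquad U(x):=\tfrac12\|P_mx\|^2+G(x).
\]
The last two lemmas are proved in Section \ref{sec:low}.

\begin{lemma}[Selection of the well]\label{lem:anneal}
There is a stopping time $k_1$ such that, with high probability, $k_1\le n^{2p}/2$, $T_{k_1}\le\vartheta\tau$, and the following holds.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem \ref{thm:fast}, $x_{k_1}\in\cN_*$ and $T_{k_1}\ge\vartheta\tau/2$.
\item[(b)] Under the hypotheses of Theorem \ref{thm:slow} with $\rho=\delta/2$, we have $x_{k_1}\in\cN_i$ for some $i\in\M$ with $F_i=F_b$.
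\end{itemize}
\end{lemma}

\begin{lemma}[Trapping]\label{lem:trap}
Let $i\in\M$.
\begin{itemize}
\item[(a)] Let $k_1$ be a stopping time. Outside an event of probability $o(1)$, if $x_{k_1}\in\cN_i$ and $T_{k_1}\le\vartheta\tau$, then $U(x_k)<F_i+\gamma/2$ and $P_mx_k\in\W_i$ for all $k_1\le k\le n^{2p}$.
\item[(b)] For each $L$ there is $c>0$ with the following property. Start the chain at a state with $T\le L$, $|x|_\infty\le R-1$, $U(x)\le F_i+\gamma/2$ and $P_mx\in\W_i$. Then with high probability $P_mx_k\in\W_i$ for all $k\le e^{cn_*}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Since $F(x_0)$ is bounded and $n\le N$,
\begin{equation}\label{T0}
hk_*=\tfrac12\ell\sqrt{\pi S_0}\le T_0\le hk_*+C .
\end{equation}
By Lemma \ref{lem:cool}(b), at $k=\lfloor(1-\eta)k_*\rfloor$ we have $T_k\ge\eta T_0/2\to\infty$ on $\cE$. On the other hand, $F\ge0$ and Jensen's inequality give
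\[
\int e^{V/2}\,d\pi^N\le 2^{N/2}\Big(\int e^{-nF}d\pi_0^N\Big)^{-1}\le2^{N/2}e^{Cn}.
\]
Hence $\pi^N(V\le N)\to1$, and $T$ is bounded on $\{V\le N\}$. This proves the first limit.

For the second, let $k_2$ be the first step at which $T\le L$. If $L$ is large in terms of $\eta$, Lemma \ref{lem:cool}(a) gives $k_2\le(1+\eta/2)k_*$ on $\cE$. With high probability $k_1\le k_2$, because $T$ stays below $L+1$ from $k_2$ until step $n^{2p}$.

By Lemmas \ref{lem:anneal}(a) and \ref{lem:trap}(a), with high probability $\|P_mx_k-y_*\|\le r_1/2$ for $k_2\le k\le n^{2p}$. For these $k$ we also have $|x_k|_\infty\le R$ on $\cE$, so $\|x_k-P_mx_k\|_{-r}\le CRm^{1/2-r}\le r_1/4$. By Lemma \ref{lem:cool}(d), these states and the proposals made from them lie in the set where $F=\widehat F$.

Let $\widehat x_k$ equal $x_k$ up to step $k_2$, and afterwards follow RWM for $\widehat\pi^N$, driven by the same random variables. We have shown that with high probability $\widehat x_k=x_k$ for all $k\le n^{2p}$. Take $k=\lceil(1+\eta)k_*\rceil$, which is at most $n^{2p}$. Since $k_*\gtrsim N\tau$, we have $k-k_2\ge N\log^2N$ on $\cE$. The strong Markov property at $k_2$ and Lemma \ref{lem:local} show that the law of $\widehat x_k$ is within $o(1)$ of $\pi^N$.
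\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Take $\rho=\delta/2$, and let $k_1$ and $i$ be as in Lemma \ref{lem:anneal}(b). Then $i\ne*$, since $F_b>0$. By Lemma \ref{lem:cool}(a), with high probability the temperature is at most $2C_1$ at some step $k_2\in[k_1,k_1+O(N\tau)]$. We take the first such step, and note that $k_2\le n^{2p}$.

By Lemmas \ref{lem:cool}(c) and \ref{lem:trap}(a), with high probability $x_{k_2}$ satisfies the hypotheses of Lemma \ref{lem:trap}(b). Therefore $P_mx_k\notin\W_*$ with high probability at $k=\lfloor e^{cn_*}\rfloor$. But $\pi^N(P_mx\in\W_*)\to1$ by Lemma \ref{lem:compact}.
\end{proof}

\section{Proof of Lemma \ref{lem:cool}}\label{sec:temp}

\subsection{Analysis of One Step}

To leading order, the drift of every coordinate is proportional to the single number
\[
\theta:=\sigma^2\,\EE\big[e^{-Z}\one_{\{Z>0\}}\big],
\]
which depends on the current state.

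\begin{lemma}\label{lem:step}
The first three statements below hold uniformly over states with $T\le n^p$, and the last one holds at every state.
\begin{itemize}
\item[(a)] $\theta\gtrsim h/(1+\TT)$. If $\TT\ge\log n$, then $\theta=(1+o(1))h/\TT$.
\item[(b)] For $1\le j\le N$,
\[
\EE\Delta x^j=-\theta\Big[x^j+n\lambda_j^2\,\partial_jF(x)+O\big(\sigma\lambda_j(1+n\lambda_j)\log n\big)\Big].
\]
\item[(c)] If $\TT\ge\log n$, then $\EE\langle v,\Delta z\rangle\langle v',\Delta z\rangle=2h\langle v,v'\rangle+o(h)$, uniformly over unit vectors $v,v'\in X^N$.
\item[(d)] $\EE\Delta T=-h(\TT+O(1))/T$, and $(\EE|\Delta T|^q)^{1/q}\le C_qh\sqrt n$ for every $q\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Z=g\chi+Z_2$, where $g\chi=\sigma\langle\nabla V(z),\xi\rangle$, the variable $\chi$ is standard normal, and $g=\sigma\|\nabla V\|=\TT\sqrt{8/\pi}$. Since $F$ has a bounded Hessian,
\begin{equation}\label{Z2}
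Z_2=\ell^2\|\xi\|^2/N+O(n\sigma^2\|A\xi\|^2),\qquad(\EE|Z_2-\ell^2|^q)^{1/q}\le C_qn^{-1/p}.
\end{equation}

(a) Let $\bar Z:=g\chi+\ell^2$ and $\epsilon_n:=n^{-1/(2p)}$. By \eqref{Z2}, $|Z-\bar Z|\le\epsilon_n$ outside an event whose probability decays faster than every power of $n$. Outside that event,
\[
\big|e^{-Z}\one_{\{Z>0\}}-e^{-\bar Z}\one_{\{\bar Z>0\}}\big|\les\epsilon_ne^{-\bar Z}\one_{\{\bar Z>0\}}+\one_{\{|\bar Z|\le\epsilon_n\}} .
\]
As $\bar Z$ has mean $\ell^2>0$, we have $\PP(|\bar Z|\le\epsilon_n)\les\epsilon_n/(1+g)$. The function $g\mapsto\EE[e^{-\bar Z}\one_{\{\bar Z>0\}}]$ is positive and continuous on $[0,\infty)$. At infinity it is asymptotic to $1/(g\sqrt{2\pi})=1/(4\TT)$. By \eqref{TT}, $g$ is at most a power of $n$, so the exceptional event is negligible. Hence $\theta=(1+o(1))\sigma^2\,\EE[e^{-\bar Z}\one_{\{\bar Z>0\}}]$, and (a) follows.

(b) Gaussian integration by parts gives the exact formula
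\[
\EE\Delta z^j=\sigma\,\EE\big[\xi^j(1\wedge e^{-Z})\big]=-\sigma^2\,\EE\big[\partial_jV(z+\sigma\xi)\,e^{-Z}\one_{\{Z>0\}}\big].
\]
Moreover $|\partial_jV(z+\sigma\xi)-\partial_jV(z)|\le\sigma(|\xi^j|+Cn\lambda_j\|A\xi\|)$. Both $|\xi^j|$ and $\|A\xi\|$ are at most $\log n$ outside an event of probability $O(e^{-c\log^2n})$. By Cauchy--Schwarz and (a), this event contributes negligibly. Thus
\[
\EE\Delta z^j=-\theta\big[\partial_jV(z)+O(\sigma(1+n\lambda_j)\log n)\big].
\]
Now multiply by $\lambda_j$.

(c) As $g\to\infty$, the difference $(1\wedge e^{-Z})-\one_{\{\chi<0\}}$ tends to zero in $L^2$. The symmetry $\xi\mapsto-\xi$ gives $\EE[\langle v,\xi\rangle\langle v',\xi\rangle\one_{\{\chi<0\}}]=\frac12\langle v,v'\rangle$, and $\sigma^2/2=2h$.

(d) We have
\[
\EE\Delta V=\EE[Z(1\wedge e^{-Z})]=\EE[Z\wedge0]+O(1)=-\frac g{\sqrt{2\pi}}+O(1)=-\frac{2\TT}\pi+O(1).
\]
Since $\Delta(T^2)=\pi h\Delta V$, we get $|\Delta T|\le\pi h|Z|/T$. The moment bound then follows from \eqref{TT} and \eqref{Z2}. Finally $2T\Delta T=\pi h\Delta V-(\Delta T)^2$, and $\EE(\Delta T)^2\les h^2n\les h$.
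\end{proof}

We record a consequence of (a):
\begin{equation}\label{thetalow}
\theta\ge(1-o(1))\,h/T'\qquad\text{whenever }T\le n^p\text{ and }T'\ge\TT\vee\log^2n .
\end{equation}

\subsection{Analysis of the Coordinates}

The high frequencies are never in equilibrium during the cooling, but each coordinate can be bounded separately.

\begin{lemma}\label{lem:box}
There is a constant $C_0$ with the following property. For $\Lambda\ge\log N$ and any initial state, there is an event of probability at least $1-e^{-\Lambda}$ on which the implication below holds for all $k\le e^\Lambda$ and $T'\ge1$. If
\[
T_i\le n^p\quad\text{and}\quad\theta(x_i)\ge\frac34\,\frac h{T'+h(k-i)}\qquad\text{for all }i<k,
\]
then $|x_k|_\infty\le(|x_0|_\infty\vee C_0)+C_0\sqrt{\Lambda T'/n}$.
\end{lemma}

\begin{proof}
Let $B^j$ be the martingale part of $z^j$. Since $|\Delta z^j|\le\sigma|\xi^j|$, its increments are conditionally sub-Gaussian with variance parameter $Ch$. By a union bound, with probability at least $1-e^{-\Lambda}$,
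\begin{equation}\label{Bj}
|B_k^j-B_i^j|\le C\sqrt{\Lambda h(k-i)}\qquad\text{for all }j\le N,\ i\le k\le e^\Lambda .
\end{equation}
The rest of the argument is pathwise.

Fix $j$ and set $q_i:=\theta(x_i)(1+n\lambda_j^2)$. This lies in $[0,1]$ because $n\sigma^2\to0$. By Lemma \ref{lem:step}(b) and the identity $\partial_jF=x^j+\partial_jG$,
\[
x^j_{i+1}=(1-q_i)x_i^j+q_iu_i+\lambda_j(B^j_{i+1}-B^j_i),\qquad|u_i|\le C .
\]
Put $\omega_i:=\prod_{l=i+1}^{k-1}(1-q_l)$ for $0\le i<k$, and $\omega_{-1}:=0$. Solving the recursion and summing by parts,
\[
|x_k^j|\le(|x_0^j|\vee C)+\lambda_j\sum_{i=0}^{k-1}(\omega_i-\omega_{i-1})\,|B_k^j-B_i^j| .
\]
The numbers $\omega_i-\omega_{i-1}$ are nonnegative and add up to one. Let $K$ be an auxiliary variable that equals $k-i$ with probability $\omega_i-\omega_{i-1}$, and write $\mathsf P,\mathsf E$ for its law and mean. By hypothesis, for integers $l\ge0$,
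\[
\mathsf P(K>l)\le\Big(1+\frac{hl}{T'+h}\Big)^{-s},\qquad s:=\tfrac34(1+n\lambda_j^2).
\]
For $s\ge3/4$ we have $\int_0^\infty(1+u)^{-s}u^{-1/2}du\les s^{-1/2}$. Hence $\mathsf E\sqrt{hK}\les\sqrt h+\sqrt{T'/s}$. By \eqref{Bj}, the last term in the bound for $|x^j_k|$ is at most $C\lambda_j\sqrt\Lambda\,\mathsf E\sqrt{hK}\les\sqrt{\Lambda T'/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cool}]
Let $B$ be the martingale part of $T_k$. By Lemma \ref{lem:step}(d) and Burkholder's inequality, the $L^q$ norm of $B_{k'}-B_k$ is at most $C_q\sqrt{hn}\sqrt{h(k'-k)}$, and $hn\les n^{-1/p}$. Taking $q$ large and using a union bound, with high probability
\begin{equation}\label{BT}
|B_{k'}-B_k|\le n^{-1/(4p)}\big(1+h(k'-k)\big)\qquad\text{for all }k\le k'\le n^{2p}.
\end{equation}
Also
\begin{equation}\label{small}
\PP(\sigma\|A\xi\|>1/\log n)\les e^{-cN/\log^2n}.
\end{equation}
Let $\cE$ be the intersection of \eqref{BT}, of property (d), and of the event of Lemma \ref{lem:box} with $\Lambda=2p\log n$.

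By Lemma \ref{lem:step}(d) and \eqref{TT}, $\EE\Delta T\le-h(1-C_1/T)$ and $|\EE\Delta T|\les h\sqrt n$. Together with \eqref{BT}, this gives the first part of (a), and shows that each step changes $T$ by $o(1)$. For the second part of (a), apply the first from the last visit to $\{T<2C_1\}$, or from $k$ if there is no such visit. In particular $T_k\le n^p$ throughout.

We prove (c) by induction on $k$, with $R_1:=(R_0\vee C_0\vee1)+C_0\sqrt{2p}$. Put $\bar T:=T\vee\tau$, and suppose that (c) holds at all steps $i<k$. By \eqref{TT},
\[
T_i-C\le\TT_i\le T_i+C\bar T_i\log n/\sqrt N\qquad(i<k).
\]
Hence $\TT_i\le(1+o(1))\bar T_i$, and $\TT_i=(1+o(1))T_i$ if $T_i\ge n/\log^2n$. By Lemma \ref{lem:step}(d) and \eqref{BT}, (b) holds on all intervals contained in $[0,k]$.

Apply (b) from step $i$ until step $k$, or until $T$ first falls below $\tau$ if that happens earlier. This yields
\[
\bar T_i\le\bar T_k+(1+o(1))\,h(k-i)+o(1).
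\]
By \eqref{thetalow}, the hypothesis of Lemma \ref{lem:box} holds with $T'=\bar T_k$, and its conclusion implies (c) at step $k$. This proves (b) and (c).
\end{proof}

\section{Proof of Lemmas \ref{lem:anneal} and \ref{lem:trap}}\label{sec:low}

\subsection{Analysis of the Truncated Energy}

Let $x\in X^N$ satisfy $|x|_\infty\le R$. Then $\|x-P_mx\|_{-r}\les m^{1/2-r}$. By Cauchy--Schwarz, also $\sum_{j>m}|\partial_jG(x)|\les m^{1/2-r}$. Hence, with a constant independent of $m$,
\begin{equation}\label{Uclose}
|U(x)-F(P_mx)|+\|P_m\nabla F(x)-\nabla F(P_mx)\|\les m^{1/2-r}.
\end{equation}
We take $m$ so large that the left side is at most $\delta/2$. For small $\delta$ it follows that $|U(x)-F_i|\le\delta$ if $x\in\cN_i$.

Next, $\nabla U=P_m\nabla F+(I-P_m)\nabla G$. Since the $\lambda_j$ are nonincreasing, both $\langle\nabla U,\C_N\nabla F\rangle$ and $\langle\nabla U,\C_N\nabla U\rangle$ are equal to
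\[
\|AP_m\nabla F(x)\|^2+O(\lambda_m^2m^{1/2-r}),
\]
again with a constant independent of $m$. If $x$ lies in none of the $\cN_i$, then by \eqref{Uclose} and Lemma \ref{lem:compact} the first term is at least $c(\delta)\lambda_m^2$ for large $m$. The factor $\lambda_m^2$ appears in both terms, which is why $G$ is left untruncated in $U$. So, for $m$ large,
\begin{equation}\label{coercive}
\langle\nabla U,\C_N\nabla F\rangle\ge(1-\eps)\langle\nabla U,\C_N\nabla U\rangle\ge c>0\qquad\text{if }|x|_\infty\le R,\ x\notin\bigcup_{i\le M}\cN_i .
\end{equation}
From now on, constants other than $C_F$ may depend on $\eps$, $\delta$ and $m$.

Define the \emph{effective inverse temperature} of a state by $\beta:=n\theta/h$. Consider states with $|x|_\infty\le R$ and $T\le2d\tau$. For these, $\beta\gtrsim\log n$ by \eqref{TT} and \eqref{thetalow}, and both $\|\nabla U\|$ and $|\langle\nabla U,x\rangle|$ are bounded. Lemma \ref{lem:step}(b) and Taylor's formula give
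\[
\EE\Delta U=-h\beta\big(\langle\nabla U,\C_N\nabla F\rangle+o(1)\big),\qquad\EE(\Delta U)^2\le2h\varkappa\,\langle\nabla U,\C_N\nabla U\rangle+o(h).
\]
Here $\varkappa=2$ in general. By Lemma \ref{lem:step}(c), we may take $\varkappa=1$ if $\TT\ge\log n$. We also have $|\Delta U|\les\sigma\|A\xi\|+\sigma^2\|A\xi\|^2$. Using $e^u\le1+u+u^2/2+|u|^3e^{|u|}$, we obtain for $0<\nu\le\sqrt N$
\begin{equation}\label{mgf}
\EE e^{\nu\Delta U}\le1+h\nu\Big[-\beta\langle\nabla U,\C_N\nabla F\rangle+\varkappa\nu\langle\nabla U,\C_N\nabla U\rangle+\frac{C\nu^2}{\sqrt N}+o(\beta+\nu)\Big],
\end{equation}
and also $\EE e^{\nu\Delta U}\les1$. By \eqref{coercive}, there is $c_0>0$ such that
\begin{equation}\label{cold}
\EE e^{\nu\Delta U}\le1\quad\text{outside the }\cN_i,\qquad\text{if }\nu\le(\beta/4)\wedge c_0\sqrt N .
\end{equation}

We shall use these bounds in the following way. Let $[u,u']$ be an interval at distance more than $\delta$ from all critical values. Suppose that before a stopping time $\zeta$ the states satisfy $|x|_\infty\le R$ and $\EE e^{\nu\Delta U}\le1+a$, and that $\EE e^{\nu\Delta U}\le1$ at those outside the $\cN_i$. As long as $U<u'$, the conditional mean of $e^{\nu U}$ then grows by at most $ae^{\nu u}$ per step. By optional stopping,
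\begin{equation}\label{cross}
\PP\Big(\max_{l\le k\wedge\zeta}U(x_l)\ge u'\Big)\le\big(e^{\nu(U(x_0)-u)}+ak\big)\,e^{-\nu(u'-u)} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
(a) On $\cE$, the states between steps $k_1$ and $n^{2p}$ have $T\le\vartheta\tau+1$ and $|x|_\infty\le R$. At such states $\TT\le2\vartheta\tau$, so $\beta\ge\log n/(3\vartheta)$. Apply \eqref{cold} and \eqref{cross} from step $k_1$, with $\nu=\log n/(12\vartheta)$ and $[u,u']=[F_i+\gamma/4,F_i+\gamma/2]$. The probability that $\cE$ holds and $U$ reaches $u'$ is $O(n^{2p-\gamma/(48\vartheta)})=o(1)$. Otherwise, by \eqref{Uclose} and Lemma \ref{lem:cool}(d), the polygonal line through the points $P_mx_k$ stays in $\{F<F_i+\gamma\}$, and hence in $\W_i$.

(b) We first show that the temperature stays bounded. The quantity
\[
\EE e^{\Delta V/2}-1=\EE\big[(e^{Z/2}-1)(1\wedge e^{-Z})\big]
\]
is at most $1$, and by \eqref{Z2} it tends to $-1/2$ as $\TT\to\infty$. By \eqref{TT} it is negative when $V\ge C_2N$, for a constant $C_2$. We choose $C_2$ so that the initial state has $V\le C_2N$. The argument used for \eqref{cross} shows that $V$ exceeds $(C_2+1)N$ within $e^n$ steps with probability at most $(1+e^n)e^{-N/2}=o(1)$.

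At states with bounded $T$ and $|x|_\infty\le R$ we have $\TT\les n/n_*$, so $\theta\gtrsim hn_*/n$ and $\beta\gtrsim n_*$. Apply Lemma \ref{lem:box} inductively, with $\Lambda=cn_*$ and $T'\asymp n/n_*$. Since $R-1\ge C_0$, for small $c$ it shows that with high probability $|x_k|_\infty\le R$ for all $k\le e^{cn_*}$. By \eqref{small}, with high probability all these steps are shorter than $1/\log n$. We conclude as in (a), taking $\nu$ to be a small multiple of $n_*$ and $[u,u']=[F_i+\gamma/2,F_i+3\gamma/4]$, and decreasing $c$ if necessary.
\end{proof}

\subsection{Transition Probabilities}

We split the cooling into \emph{stages}, in each of which the temperature is nearly constant. A stage starts from a state with $|x|_\infty\le R$ and temperature $T^\circ\in[\vartheta\tau,(1+o(1))d\tau]$, and lasts for a time of at most $\delta T^\circ/2$. Put
\[
\bb:=n/T^\circ,\qquad t_{\max}:=e^{4M\eps\bb}.
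\]
Then $(1-o(1))\log n/d\le\bb\le\log n/\vartheta$. We take $\eps\le\vartheta/(8M)$, so that $t_{\max}\le\sqrt n$.

A state is \emph{live} if $|x|_\infty\le R$ and $|T-T^\circ|\le\delta T^\circ$. We \emph{kill} the chain when it leaves the live states or makes a step longer than $1/\log n$. On $\cE$ it is not killed during any stage that ends before step $n^{2p}$.

At live states $\TT=(1+o(1))T$, so $|\beta/\bb-1|\le2\delta$. We use \eqref{mgf} with $\varkappa=1$ and $\nu:=(1-4\eps)\bb$. Since $(1-\eps)\beta-\nu\ge\eps\bb$, at live states we get
\begin{equation}\label{hot}
\EE e^{\nu\Delta U}\le1+Ch\bb^2\quad\text{everywhere},\qquad\EE e^{\nu\Delta U}\le1-ch\bb^2\quad\text{outside the }\cN_i .
\end{equation}

\begin{lemma}\label{lem:climb}
Let $-1\le u\le u'\le1+\max_{i,j}H_{ij}$. From a live state with $U\le u$, the probability of reaching $\{U\ge u'\}$ alive within time $t_{\max}$ is at most $e^{-\bb(u'-u-C_F\eps)}$.
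\end{lemma}

\begin{proof}
Remove from $[u,u']$ the open $\eps$-neighbourhoods of the critical values. What remains is a union of at most $M+1$ intervals, of total length at least $u'-u-2M\eps$. They must be crossed one after the other, and before killing each step changes $U$ by $o(1)$.

Apply \eqref{cross} and \eqref{hot} from the first step at which $U$ is at least the lower end of a given interval. If that interval has length $w$, it is crossed within time $t_{\max}$ with conditional probability at most $C\bb^2t_{\max}e^{-\nu(w-o(1))}$. Now multiply these bounds, using the strong Markov property.
\end{proof}

\begin{lemma}\label{lem:follow}
Let $\varphi$ be one of the paths fixed in Section \ref{sec:proof}, with $\varphi(0)=y_i$, and start the chain at a live state in $\cN_i$. Let $E$ be the event that
\[
\|P_mx_k-\varphi(\bb hk)\|\le2\delta
\]
at every step $k\le t_\varphi/(\bb h)$ at which the chain has not been killed. Then $\PP(E)\ge e^{-\bb(\cI(\varphi)+\eps)}$.
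\end{lemma}

\begin{proof}
Define a law $\mathbb Q$ by giving the transition from $x_k$ a density proportional to $\exp\langle\mu_k,\Delta z\rangle$, where
\[
2\mu_k:=\bb A^{-1}\dot\varphi(\bb hk)+\beta(x_k)\,AP_m\nabla F(x_k)\in X^m .
\]
We stop tilting when the path ends, when the chain is killed, or when the inequality defining $E$ fails.

We have $\|\mu_k\|\les\bb$ and $\|P_m\Delta z\|\le\sigma\|P_m\xi\|$, and $\sigma\bb\to0$. By Lemma \ref{lem:step}(b), $\EE P_m\Delta z=-h\beta AP_m\nabla F+o(h\bb)$. Expanding the exponential and using Lemma \ref{lem:step}(c), we find that the tilt adds $2h\mu_k+o(h\bb)$ to this mean, and that the relative entropy of the tilted step is $h\|\mu_k\|^2+o(h\bb^2)$.

Under $\mathbb Q$, therefore, the conditional mean of $P_m\Delta x$ is $h\bb\,\dot\varphi(\bb hk)+o(h\bb)$, and its conditional variance is $O(h)$. There are $O(1/(\bb h))$ steps, so the total variance is $O(1/\bb)$. By Doob's inequality, $\mathbb Q(E)\to1$.

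While the tilt is on, $\|P_m\nabla F(x_k)-P_m\nabla F(\varphi(\bb hk))\|\le C_F\delta$ by \eqref{Uclose}, and $|\beta/\bb-1|\le2\delta$. Since $\dot\varphi\in X^m$, we also have $\|A^{-1}\dot\varphi+AP_m\nabla F(\varphi)\|\le\|A^{-1}\dot\varphi+A\nabla F(\varphi)\|$. Summing over the steps,
\[
\mathrm{KL}(\mathbb Q\,\|\,\PP)\le\bb\big(\cI(\varphi)+C_\varphi\delta+o(1)\big),
\]
where $C_\varphi$ does not depend on $\delta$ or $m$. We take $C_\varphi\delta\le\eps/2$. The claim follows from the entropy inequality $\mathbb Q(E)\log(1/\PP(E))\le\mathrm{KL}(\mathbb Q\,\|\,\PP)+\log2$.
\end{proof}

Let $\cN:=\bigcup_{i\in\M}\cN_i$ be the union of the neighbourhoods of the local minimisers.

\begin{lemma}\label{lem:descent}
From any live state, the probability of staying alive and outside $\cN$ for time $t_{\max}-2$ is at most $n^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{hot}, $e^{\nu U(x_k)}(1-ch\bb^2)^{-k}$ is a supermartingale until the chain is killed or enters some $\cN_i$ with $i\le M$. Since $U$ is bounded on live states, this takes longer than time $1$ with probability at most $e^{C\bb-c\bb^2}$. The probability that $U$ rises by more than $\delta$ in the meantime is at most $e^{-\nu\delta}$. Both bounds are $o(1)$.

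Suppose that the chain enters $\cN_i$ with $i\notin\M$. With probability at least $e^{-2\eps\bb}$ it is then killed or follows the path of Lemma \ref{lem:paths}(a), which takes time $o(1)$. For small $\delta$, the previous paragraph shows that, with high probability, the next neighbourhood it enters belongs to a strictly lower critical value. This can happen fewer than $M$ times.

So from any live state the chain is killed or reaches $\cN$ within time $2M$ with probability at least $e^{-3M\eps\bb}$. Repeating the attempt, the probability in the statement is at most $\exp(-ce^{M\eps\bb})\le n^{-2}$.
\end{proof}

We now observe the chain at successive visits to $\cN$. Let $\zeta_0$ be the first step in $\cN$, and let $\zeta_{l+1}$ be the first step $k\ge\zeta_l+1/h$ with $x_k\in\cN$. We call $[\zeta_l,\zeta_{l+1}]$ a \emph{cycle}. We also kill the chain if a cycle, or the wait for $\zeta_0$, lasts longer than time $t_{\max}$. By Lemma \ref{lem:descent}, this happens during the first $n$ cycles with probability $o(1)$.

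Put $I_l:=i$ if the chain is alive at $\zeta_l$ and $x_{\zeta_l}\in\cN_i$. Put $I_l:=\dagger$ if it has been killed by then. The sequence $(I_l)$ is not Markov, but it satisfies the following bounds, in which $\PP_l$ denotes conditioning on the past up to $\zeta_l$.

\begin{lemma}\label{lem:trans}
\begin{itemize}
\item[(a)] For distinct $i,j\in\M$, on $\{I_l=i\}$ we have $\PP_l(I_{l+1}=j)\le e^{-\bb(H_{ij}-F_i-C_F\eps)}$.
\item[(b)] For each $\emptyset\ne J\subsetneq\M$ there is $i\in J$ such that, on $\{I_l=i\}$, we have $\PP_l(I_{l+1}\notin J)\ge e^{-\bb(H_J-F_i+C_F\eps)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $I_{l+1}=j$, the polygonal line through $y_i$, the points $P_mx_k$ of the cycle and $y_j$ joins the two minimisers. By \eqref{Uclose}, $U$ reaches $H_{ij}-C_F\eps$ during the cycle. Now apply Lemma \ref{lem:climb}.

(b) Take $i$, $j$ and $\varphi$ from Lemma \ref{lem:paths}(b). By Lemma \ref{lem:follow}, with probability at least $e^{-\bb(H_J-F_i+2\eps)}$ the chain is killed or follows $\varphi$ to its end. The latter takes time $o(1)$, so the cycle is not yet over. At that moment $P_mx\in\W_j$ and $U\le F_j+C_F\eps$.

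By Lemma \ref{lem:climb}, with conditional probability at least $1/2$ the chain does not reach $\{U\ge F_j+\gamma/2\}$ alive within a further time $t_{\max}$. In that case $P_mx$ stays in $\W_j$ while the chain is alive, so $I_{l+1}\in\{j,\dagger\}$.
\end{proof}

\subsection{Occupation Numbers}

The bounds of Lemma \ref{lem:trans} do not determine the individual transition probabilities. They are nevertheless enough to compare the numbers of visits to different wells.

\begin{lemma}\label{lem:flux}
Let $l_0\le n$ be a stopping index for the cycles, and let $v_i:=\EE\,\#\{l<l_0:I_l=i\}$. Then, for all $i,j\in\M$,
\[
v_i\le e^{C_F\eps\bb}\Big(v_j\,e^{-\bb(F_i-F_j)}+e^{\bb(H_{ij}-F_i)}\,\PP(I_0\ne j)\Big).
\]
\end{lemma}

\begin{proof}
Put $w_i:=v_ie^{\bb F_i}$, and let $\emptyset\ne J\subsetneq\M$. The number of exits from $J$, including those to $\dagger$, is at most the number of entries into $J$ plus $\one_{\{I_0\in J\}}$. Take expectations, and use Lemma \ref{lem:trans}(b) for the exits and Lemma \ref{lem:trans}(a) for the entries. This gives
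\[
e^{-\bb(H_J+C_F\eps)}\min_Jw\le M^2e^{-\bb(H_J-C_F\eps)}\max_{\M\setminus J}w+\PP(I_0\in J).
\]
If $w_i\le w_j$, there is nothing to prove. Otherwise take $J=\{i'\in\M:w_{i'}\ge t\}$, where $t\in(w_j,w_i]$ is one of the values of $w$. This set contains $i$ and not $j$, so $H_J\le H_{ij}$. If $t^-$ is the next smaller value of $w$, we obtain
\[
t\le e^{C_F\eps\bb}\big(t^-+e^{\bb H_{ij}}\,\PP(I_0\ne j)\big).
\]
Fewer than $M$ applications of this inequality lead from $w_i$ down to $w_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anneal}]
\emph{Step 1: above the threshold, the chain finds $y_*$.} Under the hypotheses of Theorem \ref{thm:fast}, $T_0\ge d\tau$ by \eqref{T0}. Start a stage at the first step at which $T\le d\tau$. On $\cE$ this happens within $2k_*$ steps, at a state with $|x|_\infty\le R$, and $\bb=(1+o(1))\log n/d$.

Apply Lemma \ref{lem:flux} with $j=*$ and $l_0=\lfloor n\rfloor\wedge\inf\{l:I_l=*\}$. Then $v_*=0$, so
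\[
\sum_iv_i\le e^{\bb(d_*+C_F\eps)} .
\]
Each cycle lasts at most $t_{\max}$. By Markov's inequality, with high probability the chain is killed or reaches $\cN_*$ within time
\[
e^{\bb(d_*+C_F\eps)}=n^{(d_*+C_F\eps)/d+o(1)} .
\]
For small $\eps$ this is $o(\tau)$, and so it is shorter than the stage. Killing during the stage has probability $o(1)$. Hence with high probability the chain reaches $\cN_*$ at a temperature $(1+o(1))d\tau$.

\emph{Step 2: a stage that starts at the bottom ends at the bottom.} In case (a), put $J_0:=\M$ and $f:=0$. In case (b), put $f:=F_b$ and
\[
J_0:=\{i\in\M:H_{bi}<F_b+d_*\}.
\]
In both cases $F_i\ge f$ for all $i\in J_0$. Indeed, in case (b), if $i\in J_0$ had $F_i<F_b$, then $H_{b*}\le H_{bi}\vee(F_i+d_*)<F_b+d_*$, a contradiction. Moreover $H_{ii'}\ge f+d_*$ for $i\in J_0$ and $i'\in\M\setminus J_0$. We call $j\in J_0$ a \emph{bottom index} if $F_j=f$.

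Start a stage in $\cN_j$, where $j$ is a bottom index. Each cycle lasts at least time $1$, so the first $\lfloor n\rfloor$ cycles cover the stage. Lemma \ref{lem:flux} with $l_0=\lfloor n\rfloor$ gives
\begin{equation}\label{occ}
v_i\le n\,e^{-\bb(F_i-f-C_F\eps)},\qquad i\in\M .
\end{equation}
In case (b), by \eqref{occ} and Lemma \ref{lem:trans}(a), the probability of a transition from $J_0$ to $\M\setminus J_0$ during these cycles is at most
\[
n\,e^{-\bb(d_*-C_F\eps)}\le n^{1-(d_*-C_F\eps)/d+o(1)} .
\]
Since $d<d_*$, this tends to zero for small $\eps$. In case (a) there are no such transitions.

Unless the chain is killed, at least $c\tau/t_{\max}$ cycles begin between the times $\delta T^\circ/4$ and $\delta T^\circ/2$. By \eqref{occ}, the expected number of cycles that begin at indices with $F_i>f$ is at most $ne^{-\bb(\gamma-C_F\eps)}$. For small $\eps$ this is $o(\tau/t_{\max})$. So with high probability some cycle begins at a bottom index between those two times. We end the stage at the first such moment. On $\cE$ the temperature then lies between $(1-\delta)T^\circ$ and $(1-\delta/5)T^\circ$.

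\emph{Step 3: iteration.} In case (a) we begin from the state reached in Step 1. In case (b) we begin from $x_0$. This state lies in $\cN_b$ because $\rho=\delta/2$, and $T_0\le d\tau+C$ by \eqref{T0}. Repeat Step 2 as long as the temperature exceeds $\vartheta\tau$, and let $k_1$ be the step at which the procedure stops. In particular $k_1=0$ if $T_0\le\vartheta\tau$. If some stage fails, put $k_1=\infty$.

The number of stages is bounded independently of $n$. By the strong Markov property, all of them succeed with high probability. Together they take $O(N\tau)$ steps, so $k_1\le2k_*+O(N\tau)\le n^{2p}/2$. In case (a) the last stage starts above $\vartheta\tau$, so $T_{k_1}\ge(1-\delta)\vartheta\tau$.
\end{proof}

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
(a) The Hessian at $y_i$ is invertible and not positive definite. So it has a negative direction $v$, which by density may be taken in some $X^{m'}$. For small $u>0$, the path $\varphi(t)=y_i+tuv$, $0\le t\le1$, has action $O(u^2)$ and ends below $F_i$.

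(b) \emph{Step 1: reduction to a length.} For a rectifiable curve in a translate of some $X^{m'}$, set
\[
\cL(\varphi):=\int\|A\nabla F(\varphi)\|\,\|A^{-1}\dot\varphi\|\,dt .
\]
This does not depend on the parametrisation. Choose the speed $\|A^{-1}\dot\varphi\|=\|A\nabla F(\varphi)\|+u$, with $u>0$ small, and approximate the resulting Lipschitz path by a $C^1$ path with the same starting point. Expanding the square in $\cI$, we obtain paths with
\[
\cI\le\tfrac12\big(\cL(\varphi)+F(\text{end})-F(\text{start})\big)+u',
\]
where $u'>0$ is as small as we like. It is therefore enough to find $i\in J$, $j\in\M\setminus J$ and a curve from $y_i$ to a point near $y_j$, whose length $\cL$ exceeds $2H_J-F_i-F_j$ by an arbitrarily small amount.

\emph{Step 2: Galerkin flow lines.} Let $w$ be $0$ or a critical point, and let $Y:=w+X^q$. On $Y$, the gradient $P_q\nabla F$ of the restriction $F|_Y$ coincides with the map
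\[
x\mapsto x-(I-P_q)w+P_q\nabla G(x).
\]
All zeros of this map on $\h$ lie in $Y$. As $q\to\infty$, the map converges to $\nabla F$ uniformly on $\h$, together with its derivative. By Lemma \ref{lem:compact} and the inverse function theorem, the following holds for large $q$. The function $F|_Y$ has exactly $M$ critical points. They are nondegenerate, they converge to $y_1,\dots,y_M$, and the local minimisers among them are those with indices in $\M$. Moreover, uniformly in $q$, $\|P_q\nabla F(x)\|\gtrsim1\wedge\mathrm{dist}(x,\text{these points})$ on $Y$.

Let $\Sigma$ be the set of critical values of $F|_Y$. Since the Hessian is bounded,
\[
\|P_q\nabla F(x)\|\gtrsim1\wedge\mathrm{dist}(F(x),\Sigma)^{1/2},\qquad x\in Y .
\]
Also $\epsilon_q:=\sup_Y\|(I-P_q)\nabla F\|\to0$.

Consider a trajectory of $\dot x=-\C P_q\nabla F(x)$ in $Y$, started in $\{F\le H_J+1\}$. Along it $dF=-\|AP_q\nabla F\|^2dt$, so
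\[
\int_0^\infty\|A^{-1}\dot x\|\,dt=\int\frac{|dF|}{\|AP_q\nabla F\|}\le\frac1{\lambda_q}\int\frac{|dF|}{\|P_q\nabla F\|}\le\frac C{\lambda_q},
\]
with $C$ independent of $q$. Thus the trajectory is rectifiable and converges to a critical point of $F|_Y$. Since $\|A\nabla F\|\le\|AP_q\nabla F\|+\lambda_q\epsilon_q$, its length satisfies
\begin{equation}\tag{A.1}\label{flow}
\cL\le F(\text{start})-F(\text{end})+C\epsilon_q .
\end{equation}

\emph{Step 3: crossing in a Galerkin space.} Take $w=0$, and let $y_i^q$ be the critical points of $F|_{X^q}$. Fix $u\in(0,1)$ and a curve in $\{F<H_J+u\}$ that joins a minimiser with index in $J$ to one with index in $\M\setminus J$. For large $q$, its projection on $X^q$, extended by two short segments, joins the corresponding points $y^q_i$ inside $\{F<H_J+u\}$.

By the stable manifold theorem, the basins of attraction of the points $y_i^q$, $i\in\M$, have dense union in $X^q$. Their closures therefore cover $X^q$. By connectedness, some point of the curve lies in the closures of the basins of $y_i^q$ and of $y_j^q$, for some $i\in J$ and $j\in\M\setminus J$.

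Choose a point in each of these two basins, very close to the common point. Go from $y_i^q$ up a flow line to the first, along a segment to the second, and down a flow line to $y_j^q$. By \eqref{flow}, this curve $\psi$ satisfies
\[
\cL(\psi)\le2H_J-F_i-F_j+3u
\]
when $q$ is large.

\emph{Step 4: starting exactly at $y_i$.} Keep $q$ fixed, take $m'\ge q$, and put $v:=(I-P_{m'})y_i$. The translated curve $\psi+v$ lies in $y_i+X^{m'}$. As $m'\to\infty$ we have $v\to0$ and $\cL(\psi+v)\to\cL(\psi)$.

The starting point $y_i^q+v$ is close to $y_i$, and $F$ is strongly convex near $y_i$. So the flow in $y_i+X^{m'}$ leads from $y_i^q+v$ to $y_i$. By \eqref{flow}, this flow line has length at most $F(y_i^q+v)-F_i+C\epsilon_{m'}$. Follow it backwards from $y_i$, and continue along $\psi+v$, which ends at $y_j^q+v$. Choosing $u$ small, then $q$ large and then $m'$ large gives the curve required in Step 1.
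\end{proof}

\section*{Appendix B}

We use the following form of the results of \cite{ALPW}. Let $P$ be the RWM kernel on $\R^N$ with proposal covariance $\sigma^2I$, $\sigma\le1$, for a target $\varpi$ whose potential is $1$-strongly convex. Suppose that the mean acceptance probability is at least $a_0>0$ at every point. If $\chi^2(\mu,\varpi)\le u_0$ with $u_0\ge8$, and $\epsilon\in(0,1)$, then $\chi^2(\mu P^k,\varpi)\le\epsilon$ as soon as
\begin{equation}\tag{B.1}\label{alpw}
k\ge C(a_0)\Big[\log u_0+\sigma^{-2}\big(\log\log u_0+\log(8/\epsilon)\big)\Big].
\end{equation}
Indeed, $\varpi$ satisfies the Gaussian isoperimetric inequality \cite{BL}. The close coupling bound for Metropolis kernels in \cite[Section 1.1]{ALPW} and \cite[Corollary 16]{ALPW} then show that sets of measure at most $v\le1/2$ have conductance at least $c(a_0)\big(1\wedge\sigma\sqrt{\log(1/v)}\big)$. The kernel is positive \cite[Lemma 3.1]{Bax}, so \cite[Theorem 8]{ALPW} gives \eqref{alpw}.

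\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $G_2$ be the second order Taylor polynomial of $G$ at $y_*$. Let $\varsigma$ be a smooth function, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
\[
\widehat F(x):=\tfrac12\|x\|^2+G_2(x)+\varsigma\big(\|x-y_*\|_{-r}^2/r_1^2\big)\,\big(G(x)-G_2(x)\big).
\]
The second derivative of $G$ is continuous at $y_*$ in $\h^{-r}$. Hence the Hessian of the last term tends to zero uniformly as $r_1\to0$. For small $r_1$, therefore, $\widehat F$ is strongly convex on $\h$, has a bounded Hessian, and attains its minimum $0$ at $y_*$.

As in Lemma \ref{lem:compact}, $\widehat\pi^N$ concentrates on the ball $\{\|x-y_*\|\le r_1\}$. So does $\pi^N$, and on this ball the two densities are proportional. Thus $\|\widehat\pi^N-\pi^N\|_{TV}\to0$.

The potential $\widehat V(z)=\frac12\|z\|^2+n\widehat F(Az)$ is $1$-strongly convex. Its proposed increment is at most
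\[
\sigma\langle\nabla\widehat V(z),\xi\rangle+\tfrac12\sigma^2\big(\|\xi\|^2+Cn\|A\xi\|^2\big).
\]
By the symmetry $\xi\mapsto-\xi$ and Jensen's inequality, the mean acceptance probability is at least $\frac12e^{-\ell^2-o(1)}\ge a_0:=e^{-\ell^2}/3$ at every point.

Start from a state $z$ as in the lemma, so that $\widehat V(z)=V(z)\les N$. The number of steps until the first acceptance is geometric with parameter at least $a_0$, and it is independent of the point reached. Let $\mu$ be the law of that point. Then
\[
\frac{d\mu}{d\widehat\pi^N}\le a_0^{-1}(2\pi\sigma^2)^{-N/2}\,e^{\widehat V(z)}\int e^{-\widehat V}\le e^{CN\log N}.
\]
By \eqref{alpw} with $\epsilon=1/N$, a further $O(N\log N)$ steps suffice.
\end{proof}

\end{document}
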